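# Learning Reversible and Locally Threshold Testable Languages in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yokomori and Kobayashi showed that strictly $k$-testable languages over $\Sigma$ are learnable in the limit from positive data by deterministic automata, in time $O(|\Sigma|km)$ per update, where $m$ is the length of the longest example. We enlarge the class and lower the cost. The new class contains all $k$-reversible languages and all languages that are locally testable, not necessarily strictly, with window $k+1$ and threshold $t$. A deterministic on-line algorithm maintains an automaton for the smallest language of this class containing the data. Its total time on data of size $N$ is $O(N\log|\Sigma|)$, independently of $k$ and $t$. A consistent variant, which lags by an arbitrarily small fixed fraction of the data, takes worst-case time $O(m\log|\Sigma|)$ per update. Under the Orthogonal Vectors Hypothesis the lag cannot be removed. Finally, a test set can be classified for all values of $k$ together within the time bound for a single value.

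**Index Terms**—Grammatical inference, positive data, reversible languages, locally threshold testable languages, state merging, linear time.

## 1 Introduction

A learner that sees only members of a language never receives direct evidence that it has generalized too far. Gold [10] proved that even the regular languages cannot be identified in the limit under this restriction. Research has therefore concentrated on subclasses in which every finite sample lies in a smallest language, since that language is always a safe conjecture. The algorithmic question is how fast an automaton for it can be maintained.

Angluin [2] answered this question for the $k$-reversible languages with an $O(kN^3)$ algorithm, where $N$ is the size of the data. Koshiba, Mäkinen, and Takada [12] reduced the time to almost linear. For the strictly $k$-testable languages, a proper subclass of the $(k+1)$-reversible ones, Yokomori and Kobayashi [22, Theorems 9 and 10] gave an algorithm *LA* with update time $O(\sigma km)$. Here $\sigma$ is the alphabet size and $m$ is the length of the longest example. They suggested that similar results might hold for all locally testable languages. The direct extension of *LA* fails, because the smallest locally testable language of a given window containing one string can require an automaton of almost exponential size (Example 1).

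We avoid this obstacle by learning a still larger class $\mathcal D(k,t)$, an instance of Fernau's function distinguishable languages [7]. It contains the $k$-reversible languages and the locally threshold testable languages with window $k+1$ and threshold $t$. We prove the following, with constants independent of $k$, $t$, and $\sigma$.

1. An automaton with at most $N$ states for the smallest language of $\mathcal D(k,t)$ containing the data can be maintained in total time $O(N\log\sigma)$ (Theorem 7 and Corollary 9).
2. Each example $w$ can be processed in worst-case time $O(\varepsilon^{-1}(|w|+1)\log\sigma)$, if the latest $\varepsilon$-fraction of the data may be accepted without yet being generalized (Theorem 8). Without such a lag, worst-case time $m^{O(1)}N^{1-\gamma}$ is impossible for every $\gamma>0$ under the Orthogonal Vectors Hypothesis (Theorem 15).
3. The conjectures for all $k$ can be evaluated on a test set in total time $O(N\log\sigma)$, where $N$ now includes the test set. This also finds the least $k$ consistent with given positive and negative data (Theorem 13).

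The merging criterion compares contexts of strings, and the number of possible contexts is doubly exponential in $k$. The main point is that a full context needs to be examined only once per example. Every other comparison is decided by $O(\log\sigma)$ bits.

Section 2 fixes notation. Section 3 introduces the classes and develops the algorithm. Section 4 applies it to the choice of $k$. Section 5 discusses earlier work and the limits of our results, and the Appendix proves the lower bound.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Let $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\ge2$. We write $\lambda$ for the empty string and $|w|$ for the length of $w$. A *factor* is a contiguous substring, and $\#_z(w)$ is the number of occurrences of $z$ as a factor of $w$. The left quotient of a language $L$ by $u$ is $u\backslash L=\{y\mid uy\in L\}$. For a finite set $S$, let $\|S\|=\sum_{w\in S}(|w|+1)$, and let $P(S)$ consist of $\lambda$ and all prefixes of members of $S$.

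A *right congruence* is an equivalence $\theta$ on $\Sigma^*$ such that $u\,\theta\,v$ implies $ua\,\theta\,va$ for all $a\in\Sigma$. Its number of classes, or *index*, is always finite here. Deterministic finite automata (DFAs) may have undefined transitions.

### 2.2 Learning in the Limit From Positive Data

A *positive presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose set of terms is $L$. Put
$$S_i=\{w_1,\dots,w_i\},\qquad N_i=\sum_{j\le i}(|w_j|+1).$$
An algorithm *learns* a class if, on every positive presentation of a member $L$, its conjectures are eventually one fixed DFA accepting $L$.

Time is measured on a random access machine whose words hold a letter, a parameter, or an address. As in [22], a conjecture is updated in place. In our representation for $\mathcal D(k,t)$, following a transition takes time $O(\log\sigma)$.

### 2.3 Suffix Automata

We use these standard facts [3], [6]. The states of the *suffix automaton* of a string $w$ are the classes of factors having the same set of end positions in $w$. The letter $a$ leads from the state of $y$ to that of $ya$ whenever $ya$ is a factor.

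Let $\mathrm{len}(q)$ be the length of the longest member of $q$. The states form a tree rooted at the state of $\lambda$. A state $q$ with parent $p$ consists of the suffixes of its longest member of lengths $\mathrm{len}(p)+1,\dots,\mathrm{len}(q)$, and the next shorter suffix is the longest member of $p$. If position $i$ is attached to the state of the prefix of length $i$, the end positions of $q$ are those attached in its subtree.

There are $O(|w|+1)$ states and transitions. The automaton, the tree, and the values $\mathrm{len}(q)$ can be built in time $O((|w|+1)\log\sigma)$.

## 3 Learning Reversible and Threshold Testable Languages

### 3.1 The Classes $\mathcal D(k,t)$

Let $\theta$ be a right congruence. Following Fernau [7], call a regular language $L$ *$\theta$-distinguishable* if
$$u\,\theta\,v\ \text{ and }\ (u\backslash L)\cap(v\backslash L)\ne\varnothing\quad\Longrightarrow\quad u\backslash L=v\backslash L. \tag{1}$$
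Let $\mathcal D(\theta)$ be the class of these languages.

For $k,t\ge0$, write $u\approx_{k,t}v$ if $u=v$, or if both strings have length at least $k$ and the following hold:

- They have the same suffix of length $k$.
- If $t\ge1$, they also have the same prefix of length $k$, and $\min(t,\#_z(u))=\min(t,\#_z(v))$ for all $z\in\Sigma^{k+1}$.

We call $\min(t,\#_z(u))$ a *capped count*. The relation $\approx_{k,t}$ is a right congruence, because appending a letter to two strings with a common suffix of length $k$ creates the same new factor of length $k+1$. Put $\mathcal D(k,t)=\mathcal D(\approx_{k,t})$. The class $\mathcal D(k,0)$ is that of the $k$-reversible languages [2].

For $t\ge1$, a union of classes of $\approx_{k,t}$ is *locally threshold testable* with window $k+1$ and threshold $t$. The case $t=1$ gives the *locally testable* languages. As $k$ and $t$ vary, one obtains the languages definable in first-order logic with successor [19].

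**LEMMA 1.** *The class $\mathcal D(k,t)$ contains every $k$-reversible language and every union of classes of $\approx_{k,t}$. For $k\ge1$, the strictly $k$-testable languages form a proper subclass of $\mathcal D(k+1,t)$.*

PROOF. Since $\approx_{k,t}$ refines $\approx_{k,0}$, we have $\mathcal D(k,0)\subseteq\mathcal D(k,t)$. If $L$ is a union of classes of a right congruence, congruent strings have equal quotients, so (1) holds. The last claim follows from the proper inclusion of the strictly $k$-testable languages in the $(k+1)$-reversible ones [22, Theorem 14]. □

**EXAMPLE 1.** Let $x_1,\dots,x_n$ list $\{0,1\}^r$, where $r\ge1$. Put $k=r+1$, let $g$ consist of $k$ copies of the letter $2$, and let $w=gx_1gx_2g\cdots x_ng$. Then $|w|=O(n\log n)$.

A factor of length $k+1$ meets at most one block $x_i$, and $2x_i2$ is such a factor. Hence a string $gy_1g\cdots y_jg$ with blocks in $\{0,1\}^r$ is $\approx_{k,1}$-equivalent to $w$ exactly when every $x_i$ occurs among its blocks. Strings with different sets of blocks therefore have different quotients of the class of $w$, and a DFA for that class needs at least $2^n$ states.

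### 3.2 The Language Associated With a Finite Set

This subsection and the next restate constructions of Angluin [2] and Fernau [7] in the form we need.

For a finite set $S$, let $\equiv$ be the least equivalence on $P(S)$ obeying three rules:

- **(F)** If $u,v\in S$ and $u\,\theta\,v$, then $u\equiv v$.
- **(D)** If $u\equiv v$ and $ua,va\in P(S)$, then $ua\equiv va$.
- **(B)** If $ua\equiv va$ and $u\,\theta\,v$, then $u\equiv v$.

The restriction of $\theta$ obeys these rules, so $\equiv$ refines $\theta$. Enlarging $S$ or coarsening $\theta$ preserves all pairs of $\equiv$.

Let $M(S)$ have the classes $[u]$ of $\equiv$ as states, with an $a$-transition from $[u]$ to $[ua]$ for each $ua\in P(S)$. Its initial state is $[\lambda]$, and its final states are the classes meeting $S$. By (D) it is a DFA. Denote its language by $R(S)$.

**LEMMA 2.** *$R(S)$ is the smallest language in $\mathcal D(\theta)$ containing $S$.*

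PROOF. Clearly $S\subseteq R(S)$. By induction on $|u|$, a string $u$ leading to $[p]$ satisfies $u\,\theta\,p$.

Suppose $u\,\theta\,v$ and $uy,vy\in R(S)$. By (F), the two accepting runs end in the same state. Let $y'a$ be a prefix of $y$ such that $uy'a$ and $vy'a$ reach the same state. Their last transitions come from some $pa\equiv p'a$ with $p\,\theta\,uy'\,\theta\,vy'\,\theta\,p'$, so (B) gives $p\equiv p'$. Working backward along $y$, we find that $u$ and $v$ reach the same state. This proves (1).

Now let $S\subseteq K\in\mathcal D(\theta)$. On $P(S)$, the relation "$u\,\theta\,v$ and $u\backslash K=v\backslash K$" obeys (D). It obeys (F) and (B) by (1), since members of $P(S)$ have nonempty quotients. It therefore contains $\equiv$. By induction, a string $u$ leading to $[p]$ satisfies $u\backslash K=p\backslash K$. Thus $R(S)\subseteq K$. □

**EXAMPLE 2.** Take $\theta={\approx_{1,0}}$ and $S=\{0,011,01111\}$. Rule (F) gives $011\equiv01111$, and (B) gives $01\equiv0111$. The process stops because $0$ and $011$ end in different letters. So $R(S)=0(11)^*$, which is not locally threshold testable.

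### 3.3 Characteristic Sample

**LEMMA 3.** *Let $L\in\mathcal D(\theta)$ be nonempty. Partition the prefixes of members of $L$ by their $\theta$-class and their quotient of $L$, and let $n$ be the number of parts. There is a set $C\subseteq L$ of at most $(\sigma+1)n$ strings, each shorter than $2n$, such that $R(S)=L$ for every finite $S$ with $C\subseteq S\subseteq L$.*

PROOF. The parts are the states of a DFA for $L$. For each part $c$, take a shortest $p_c\in c$ and a shortest $s_c\in p_c\backslash L$. Both are shorter than $n$. Let $C$ consist of all $p_cs_c$ and all $p_cas_{c'}$ with $p_ca\in c'$.

Put $K=R(S)$, so that $K\subseteq L$ by Lemma 2. If $p_ca\in c'$, the congruent strings $p_ca$ and $p_{c'}$ have the common continuation $s_{c'}$ in $K$, and hence equal quotients of $K$. By induction, $u\backslash K=p_c\backslash K$ for all $u\in c$. If moreover $u\in L$, then $s_c=\lambda$, and so $u\in K$. □

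### 3.4 Keys and Signatures

Rule (B) asks whether $u\,\theta\,v$ only when $ua\,\theta\,va$ is already known. This question needs much less information than the name of a $\theta$-class.

A *key* for $\theta$ is a map $\kappa:\Sigma^+\to\{0,1\}^b$ such that, whenever $ua\,\theta\,va'$,
$$\kappa(ua)=\kappa(va')\quad\Longleftrightarrow\quad a=a'\ \text{ and }\ u\,\theta\,v. \tag{2}$$
A *signature* assigns to each $w$ a string $\mathrm{sig}(w)$ of $O(b(|w|+1))$ bits, so that $\mathrm{sig}(u)=\mathrm{sig}(v)$ exactly when $u\,\theta\,v$.

For $b\ge\log_2\sigma$, call $\theta$ *$b$-explicit* if $\mathrm{sig}(w)$ and the keys of all nonempty prefixes of $w$ can be computed from $w$ in time $O(b(|w|+1))$.

**LEMMA 4.** *For all $k,t\ge0$, the congruence $\approx_{k,t}$ is $b$-explicit with $b=\lceil\log_2(2\sigma+1)\rceil$ and absolute constants.*

PROOF. *The key.* If $|x|\le k$, let $\kappa(x)=\bot$. Otherwise let $z$ be the suffix of $x$ of length $k+1$, and put
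$$\kappa(x)=\bigl(\text{the first letter of }z,\ \text{the truth value of }\#_z(x)>t\bigr). \tag{3}$$
There are at most $2\sigma+1$ values.

To check (2), let $x=ua$ and $y=va'$ be congruent. If $x=y$, both sides hold. Otherwise both strings have length at least $k$, and at most one has length $k$. If one does, both sides fail.

So assume both are longer than $k$. Their suffixes $z,z'$ of length $k+1$ agree except possibly in the first letter. Moreover, $z=z'$ exactly when $a=a'$ and $u,v$ have the same suffix of length $k$. If $z\ne z'$, both sides of (2) fail. If $z=z'$ and $t=0$, both hold.

Let $z=z'$ and $t\ge1$. Then $u$ and $v$ have the same prefix and suffix of length $k$, and the same capped counts except possibly for $z$. We have
$$\min(t,\#_z(u))=\begin{cases}t&\text{if }\#_z(x)>t,\\ \min(t,\#_z(x))-1&\text{otherwise,}\end{cases}$$
and likewise for $v$ and $y$. The second value is less than $t$, and $z$ has the same capped count in $x$ and $y$. Hence its capped counts in $u$ and $v$ agree exactly when the truth values in (3) agree.

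*The signature.* We use an extra separator symbol and code each symbol with $b$ bits. If $|w|<k$, the signature is $w$. Otherwise it starts with a separator and the suffix of length $k$, which suffices for $t=0$.

For $t\ge1$, append the prefix of length $k$ and a description of the following graph. Its vertices are the factors of $w$ of length $k$. Each distinct factor $ya$ of length $k+1$ gives an edge labeled $a$ from $y$ to the length-$k$ suffix of $ya$. Every vertex is reachable from the prefix. Run a breadth-first search from the prefix, taking edges in alphabetical order. When a vertex $y$ is processed, write each outgoing label $a$ exactly $\min(t,\#_{ya}(w))$ times, and then write a separator.

This description has at most $2|w|+1$ symbols and depends only on the class of $w$. Conversely, the search can be replayed from the signature, because a vertex and a label determine the next vertex. The signature thus determines all capped counts, and hence the class.

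*Computation.* Assume $|w|\ge k$. Two factors of equal length coincide exactly when they lie in the same state of the suffix automaton. Slide a window of length $k$ along $w$. One transition gives the state $q$ of the next factor of length $k+1$. The next window lies in the parent of $q$ if that parent has $\mathrm{len}$ equal to $k$, and in $q$ otherwise.

Counters at the states now give all keys, the graph, and its edge counts. Sorting the at most $\sigma$ edges at each vertex costs $O(\log\sigma)$ per edge. □

*Note:* Any right congruence of index $I$ given by its transition table is $O(\log(\sigma I))$-explicit. Let the key of $ua$ be the pair formed by $a$ and the class of $u$, and let the signature of $w$ be its class.

### 3.5 Learning Algorithm

Fix a $b$-explicit $\theta$. The algorithm maintains a *configuration* for the current sample $S$, consisting of the following.

- *States* stand for the blocks of a partition of $P(S)$. The blocks themselves are not stored. The state of $\lambda$ is initial, and some states are *marked*.
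- Each *transition* has a *witness* $ua\in P(S)$. It goes from the state of $u$ to that of $ua$, and carries the letter $a$ and the key $\kappa(ua)$.
- *Links* are undirected edges between states that are waiting to be merged. Linking a state to itself does nothing.

Write $u\sim v$ if the states of $u$ and $v$ are equal or connected by a path of links. There are three invariants.

- **(I1)** $u\sim v$ implies $u\equiv v$.
- **(I2)** For each $ua\in P(S)$, some transition has a witness $va$ with $u\sim v$ and $ua\sim va$.
- **(I3)** Any two $\theta$-equivalent members of $S$ are $\sim$-equivalent. For each $\theta$-class meeting $S$, exactly one state containing a member of $S$ from that class is marked. No other state is marked.

A *collision* is a pair of distinct transitions with the same source and letter, or with the same target and key.

**LEMMA 5.** *A configuration satisfying the invariants and having no links or collisions is $M(S)$, with its marked states as the final states.*

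PROOF. We show that $\sim$ obeys the three rules. Rule (F) is part of (I3).

If $u\sim v$ and $ua,va\in P(S)$, the two transitions supplied by (I2) have the same source and letter. They coincide, so $ua\sim va$.

If $ua\sim va$ and $u\,\theta\,v$, the two transitions have the same target. By (I1), their witnesses $u'a,v'a$ satisfy $u'\,\theta\,v'$, so their keys agree by (2). They coincide, so $u\sim v$.

Together with (I1), this gives ${\sim}={\equiv}$. Now (I2) and (I3) identify the transitions and the final states. □

We use two operations, both of which preserve the invariants.

To *contract* a connected component of the links, delete all its links and merge its states into one of them. This leaves $\sim$ unchanged. The component lies in one $\theta$-class, so it has at most one marked state. If there is one, it is chosen as the survivor.

To *resolve* a collision $e,e'$, delete $e'$. Link the two targets if the collision is at the source, and the two sources if it is at the target. In the first case the new link respects (I1) by (D). In the second, (2) shows that the letters agree and the sources are $\theta$-equivalent, so (B) applies. Afterward $e$ can replace $e'$ in (I2), since it has the same letter and $\sim$-equivalent ends.

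The folding algorithm *FA* appears in Fig. 1.

```
Input:  a b-explicit right congruence and a positive presentation
Output: a sequence of DFAs

Procedure
  create an unmarked initial state and an empty table;
  repeat (forever)
    read w; compute sig(w) and the keys of the prefixes of w;
    run w from the initial state, adding a transition to a new
      state whenever one is missing; let q be the state reached;
    if sig(w) is in the table
      then link q to the state entered under sig(w)
      else mark q and enter it under sig(w);
    FOLD;
    output the configuration;

FOLD
  while there is a link
    contract the whole component containing it;
    while there is a collision, resolve it;
```
Fig. 1. The folding algorithm (*FA*).

**THEOREM 6.** *The $i$th conjecture of FA is $M(S_i)$, and FA learns $\mathcal D(\theta)$ in the limit from positive data.*

PROOF. Suppose the configuration is $M(S_{i-1})$ when $w_i$ arrives. Assign each new prefix to the state it reaches, and make it the witness of the transition created for it, if any. A prefix that follows an existing transition satisfies (I1) by (D), and (I2) is immediate.

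No collision arises, since each new transition has a missing letter and a fresh target. The table step establishes (I3) and respects (I1) by (F). Table entries remain valid because marked states survive contractions.

FOLD terminates, since each operation removes a state or a transition. By Lemma 5, the result is $M(S_i)$.

On a presentation of $L\in\mathcal D(\theta)$, Lemma 3 gives $R(S_i)=L$ for all large $i$. An example that is already accepted leads to the state entered under its signature and changes nothing. The conjectures are therefore eventually identical. □

### 3.6 Time Analysis of *FA*

Each state has two binary tries of depth $b$, with parent pointers. One indexes its outgoing transitions by letter, and the other indexes its incoming transitions by key. A root points to its state. A leaf holds a doubly linked list of transitions, and empty leaves are left in place.

A transition points to its two leaves rather than to its end states. Finding a transition, or either of its ends, takes time $O(b)$. Links are kept in adjacency lists and in one global doubly linked list. The table is a binary trie of signatures.

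A contraction *melds* the tries of the other states, one at a time, into those of the survivor. Where both tries have a node, keep the survivor's node, discard the other, and recurse. A subtree present only in the other trie is reattached in constant time.

There are no collisions before a contraction, so a discarded leaf holds at most one transition. Move it to the surviving leaf and record that leaf. All new collisions are at recorded leaves, and resolving a collision creates no other.

**THEOREM 7.** *For a $b$-explicit $\theta$ and every $i\ge1$, FA processes the first $i$ examples in total time $O(bN_i)$. Its $i$th conjecture has at most $N_i$ states.*

PROOF. Apart from FOLD, an example $w$ costs $O(b(|w|+1))$. At most $N_i$ states and $N_i$ transitions are ever created, and hence $O(bN_i)$ trie nodes.

A resolution costs $O(b)$ and permanently deletes a transition. Each link comes from a resolution or an example, so there are $O(N_i)$ links in all. Searching a component costs time proportional to its number of links, and all of them are then deleted. Finally, melding and inspecting the recorded leaves cost $O(1)$ per discarded trie node. Each of these totals is $O(bN_i)$. □

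The bound of [22] holds for each single update. We next obtain a bound of that kind.

**THEOREM 8.** *For a $b$-explicit $\theta$ and $0<\varepsilon<1$, the class $\mathcal D(\theta)$ is learnable by DFAs with worst-case time $O(b(|w_i|+1)/\varepsilon)$ for the $i$th update. The $i$th conjecture accepts exactly $R(S_j)\cup S_i$ for some $j\le i$ with $N_j\ge(1-\varepsilon)N_i$.*

PROOF. Let $cbN_i$ be the bound in Theorem 7. Store the examples and keep two copies of *FA*, each of which reads the whole stored sequence at its own pace. One is *frozen* at some $M(S_j)$, initially with $j=0$. The other is *active*.

When $w_i$ arrives, run the active copy for up to $\lceil cb(|w_i|+1)/\varepsilon\rceil$ steps. If it finishes $w_i$, exchange the roles of the copies and output $M(S_i)$.

Otherwise add $w_i=a_1\cdots a_n$ to the previous conjecture, unless it is accepted already. To do so, create states $q'_0,\dots,q'_n$. The state $q'_h$ inherits the transitions and finality of the state reached by $a_1\cdots a_h$, if that exists. Then direct its $a_{h+1}$-transition to $q'_{h+1}$ for $h<n$, make $q'_n$ final, and make $q'_0$ initial. This adds exactly $w_i$ to the language.

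A new state needs only an outgoing trie, obtained by copying one path and sharing the rest. Its new transition stores its target directly. The cost is $O(b)$ per state, and the frozen copy is not modified. These extra states are abandoned at the next exchange.

If the last exchange was at $j<i$, the active copy has since run for at least $cb(N_i-N_j)/\varepsilon$ steps without finishing $w_i$. Hence $N_i-N_j\le\varepsilon N_i$.

In particular $j$ tends to infinity, so eventually $R(S_j)$ is the target and no extra states are made. With states numbered in order of creation, both copies then output the same fixed DFA. □

Lemmas 1 and 4 turn these theorems into our main result.

**COROLLARY 9.** *Given $k,t\ge0$, the class $\mathcal D(k,t)$ is learnable in the limit from positive data by DFAs in either of two ways:*

1. *in total time $O(N_i\log\sigma)$ up to the $i$th example, always conjecturing the smallest language of the class containing the data;*
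2. *in worst-case time $O((|w_i|+1)\log\sigma)$ per update, with the guarantee of Theorem 8 for any fixed $\varepsilon$.*

*The constants do not depend on $k$, $t$, or $\sigma$. In particular, these algorithms identify the $k$-reversible languages and the strictly locally testable, locally testable, and locally threshold testable languages of any given window and threshold.*

## 4 Applying *FA* to the Choice of $k$

In the hemoglobin experiments of [22], the learner is rerun for several values of $k$, and each automaton is scored on test data. We show how to score all values of $k$ in one run.

Fix $t\ge0$ and a nonempty finite sample $S$ whose longest string has length $m$. Write $\approx_k$ for $\approx_{k,t}$, and let $\kappa_k$, $\equiv_k$, $M_k$, and $R_k$ be the corresponding key, equivalence, automaton, and language.

### 4.1 The Hierarchy of Conjectures

**LEMMA 10.** *If nonempty strings satisfy $x\approx_{k+1}y$, then $x\approx_ky$ and $\kappa_k(x)=\kappa_k(y)$.*

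PROOF. Assume $x\ne y$. Then $x=ua$ and $y=va$, where $u$ and $v$ share a suffix of length $k$. If $t\ge1$, they also share a prefix of length $k$. For $z\in\Sigma^{k+1}$ we have $\#_z(u)=\sum_{a'\in\Sigma}\#_{za'}(x)$, and likewise for $v$ and $y$. A capped sum is determined by its capped terms, so $u\approx_kv$. The claims follow from right congruence and (2). □

Thus $\equiv_{k+1}$ refines $\equiv_k$, and $R_0\supseteq R_1\supseteq\cdots$. For $k\ge m$, the automaton $M_k$ is the prefix tree of $S$, and $R_k=S$.

Let $\rho(w)$ be the largest $k$ with $w\in R_k$, with $\rho(w)=\infty$ for $w\in S$ and $\rho(w)=-1$ for $w\notin R_0$. Then $w\in R_k$ exactly when $k\le\rho(w)$.

### 4.2 Preprocessing the Sample

**LEMMA 11.** *After preprocessing in time $O(\|S\|\log\sigma)$, the key $\kappa_k(x)$ can be found in constant time for any $k$ and any nonempty prefix $x$, given by an example and a position.*

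PROOF. Let $\ell(x)$ be the length of the longest suffix of $x$ that is empty or occurs more than $t$ times in $x$. The truth value in (3) is that of $\ell(x)>k$. So it suffices to compute $\ell$ on the prefixes of each $w\in S$. Put $n=|w|+1$ and build the suffix automaton of $w$.

We first compute the $(t+1)$st smallest end position $\tau(q)$ of every state $q$, with $\tau(q)=\infty$ if there is none. The states with more than $t$ end positions form an ancestor-closed subtree $H$, which we may assume nonempty. Its leaves have disjoint sets of end positions. Hence $H$ splits into $O(n/(t+1))$ vertex-disjoint downward paths, each branching at most at its bottom state. Assign each position to the deepest state of $H$ having it as an end position.

Process the paths from the bottom up. For each path, form a sorted doubly linked list from two sources:

- The positions assigned to the path. One increasing pass over all positions produces these in sorted order for every path.
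- The $t+1$ smallest positions lying below the children in $H$ of its bottom state, if it has any. These are found by successively merging and truncating the children's results, in time $O(t+1)$ per child.

Save the first $t+1$ entries for the parent path. Now walk down the path. At each state $q$, the $(t+1)$st entry is $\tau(q)$. Before moving to the next state, delete the positions assigned to $q$. A pointer to the $(t+1)$st entry moves at most one step per deletion. The total time is $O(n)$.

Finally, scan $w$ while keeping the state of the suffix of $x$ of length $\ell(x)$. Note that $\ell(xa)\le\ell(x)+1$. On reading $a$, follow the transition on $a$, and climb the tree until reaching the root or a state $q$ with $\tau(q)\le|xa|$. The value of $\mathrm{len}$ at this state is $\ell(xa)$. Every climbing step shortens the current suffix, so there are $O(n)$ such steps. □

**LEMMA 12.** *In time $O(\|S\|\log\sigma)$, one can order $S$ as $s_1,\dots,s_n$ and compute integers $d_1,\dots,d_{n-1}$ such that, for every $k$, the classes of $\approx_k$ on $S$ are intervals and $s_i\approx_ks_{i+1}$ exactly when $k\le d_i$.*

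PROOF. For $t=0$, sort the reversed strings with a trie, and let $d_i$ be the length of the longest common suffix of $s_i$ and $s_{i+1}$.

Let $t\ge1$. Put $\hat w={\triangleright}\,w\,{\triangleleft}$ with two new symbols, and put $c_w(z)=\min(t,\#_z(\hat w))$ for nonempty $z$. Then
$$u\approx_kv\quad\Longleftrightarrow\quad c_u(z)=c_v(z)\ \text{ whenever }1\le|z|\le k+1. \tag{4}$$
Indeed, if one string is shorter than $k$, both sides say that $u=v$. Otherwise the factors containing an end symbol describe the prefix and suffix of length $k$. Every other occurrence of a string of length at most $k+1$ either starts a factor in $\Sigma^{k+1}$ or lies in that suffix. This gives (4).

Call $y$ *branching* if $ay$ is a factor of $\hat w$ for at least two symbols $a$. The empty string is branching. We encode $w$ in layers. Layer $0$ is the sorted list of pairs $(a,c_w(a))$ for the symbols of $\hat w$. For $d\ge1$, layer $d$ runs through the branching $y$ of length $d-1$, in lexicographic order of their reversals. For each, it gives the sorted list of triples $(a,a',c_w(aya'))$ with $aya'$ a factor, followed by a separator. The strings $y$ themselves are not written.

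The values of $c_w$ up to length $k+1$ determine layers $0,\dots,k$. For the converse, suppose the values up to length $d\ge1$ are known. They identify the branching $y$ of length $d-1$, and layer $d$ supplies $c_w(aya')$ for these. Let $y$ be nonbranching. If $ay$ is not a factor, then $c_w(aya')=0$. If it is, then $y$ does not start with $\triangleright$, so every occurrence of $y$ is preceded by $a$, and $c_w(aya')=c_w(ya')$. By induction and (4), $u\approx_kv$ exactly when their layers $0,\dots,k$ agree.

In the suffix automaton of $\hat w$, the factors $ay$ with $y$ branching are the shortest members of the states that have a sibling. Triples correspond one-to-one to the transitions leaving these states. The count in a triple is the capped number of end positions of the target. A preorder traversal, with children sorted by $a$, meets the strings $y$ in the required order, and their lists are distributed to the layers by length.

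So layers $0,\dots,|w|+1$, each closed by a second kind of separator, form a code of $O(|w|+1)$ integers. It is computed in time $O((|w|+1)\log\sigma)$. These layers determine $w$, so the codes of distinct strings differ in a layer present in both.

Replace the letters by their ranks among the letters used in $S$. All entries are then $O(\|S\|)$, so the codes can be sorted lexicographically in linear time [1, Section 3.2]. Let $d_i+1$ be the number of complete initial layers shared by the codes of $s_i$ and $s_{i+1}$. □

### 4.3 Classifying Test Data for All $k$

**THEOREM 13.** *Given $t$, $S$, and a finite set $T$, all values $\rho(w)$ for $w\in T$ can be computed in time $O((\|S\|+\|T\|)\log\sigma)$, with an absolute constant.*

PROOF. Apply Lemmas 11 and 12, and bucket the indices $i$ by $d_i$. Start from the prefix tree $M_m$, represented as in Section 3.6. Each transition now stores its witness as an example and a position. Each state also keeps a doubly linked list of its incoming transitions, and contractions concatenate these lists. For each current interval of Lemma 12, its two ends point to each other and to its marked state.

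*The automata.* For $k=m-1,\dots,0$, perform the following round.

1. At each state with several incoming transitions, resolve collisions until only one remains.
2. For each $i$ with $d_i=k$, join the intervals containing $s_i$ and $s_{i+1}$, link their marked states, and unmark one of the two.
3. Run FOLD with the keys $\kappa_k$.

The round starts with $M_{k+1}$, which satisfies (I1) and (I2) for $\approx_k$. The witnesses entering one state are $\approx_{k+1}$-equivalent. By Lemma 10 they all have the same key $\kappa_k$, so the pairs in Step 1 really are collisions. After Step 1 no collision remains, and Step 2 establishes (I3). By Lemma 5, the round ends with $M_k$.

We cannot afford to recompute all keys in every round. Instead, the incoming trie of a state is rebuilt only when that state first takes part in a contraction in the round. Until then it has at most one incoming transition, by Step 1. So rebuilding costs $O(b)$, and no collision is missed. An outdated trie still serves for finding the target of a transition.

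A contraction of $r\ge2$ states removes $r-1$ of them, so there are $O(\|S\|)$ rebuilds in all. Only survivors of contractions in the preceding round can need Step 1, and we keep a list of them. Step 2 costs $O(1)$ per index. The accounting of Theorem 7 now applies to all rounds together and gives $O(b\|S\|)$.

*The test strings.* Give each $w\in T$ a token that reads $w$ in $M_m$ as far as possible. If it accepts, set $\rho(w)=\infty$. A token lacking a transition on $a$ waits at leaf $a$ of the outgoing trie of its state, and we create this leaf if necessary. A token that has read all of $w$ waits at its unmarked state. Waiting lists are concatenated in constant time when leaves or states merge.

The natural map from $M_{k+1}$ to $M_k$ preserves the initial state and transitions. Each token therefore stays at the state reached by the prefix it has read.

A leaf gains a transition or waiting tokens during a round only by melding. A state gains waiting tokens only by contraction, and no unmarked state becomes marked. So after round $k$ it suffices to inspect the leaves and states that survived a merge in that round and still exist. Wake the tokens at each such leaf holding a transition and at each such marked state, and advance them as far as possible. When the token of $w$ accepts, set $\rho(w)=k$ and remove it. Tokens left at the end receive $-1$.

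Each awakened token reads another letter or is removed. Tokens therefore add $O(b\|T\|)$ steps and trie nodes. □

*Note:* The numbers of test strings accepted by $M_0,\dots,M_m$ follow by counting. If $T$ is a nonempty set of negative examples disjoint from $S$, Lemma 2 shows that $1+\max_{w\in T}\rho(w)$ is the least $k$ for which some language of $\mathcal D(k,t)$ contains $S$ and avoids $T$. One run of *FA* then supplies its DFA.

## 5 Discussion

### 5.1 Related Works

Strictly locally testable languages were learned by García and Vidal [9] and in [22]. A threshold version, still in the strict sense, is treated in [17]. The learnability of the nonstrict locally testable languages of a given window is also known, from García and Ruiz [8] and Heinz [11]. Those learners conjecture the smallest locally testable language containing the data. That language has a compact description by sets of factors, but by Example 1 it need not have a DFA of polynomial size. Corollary 9 gives the linear-time DFA learner suggested in [22].

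The merging rules and the characteristic sample come from Angluin [2] and Fernau [7]. Fernau's time bound grows with the index of the congruence, which is doubly exponential in $k$ for $\approx_{k,1}$. Mäkinen [13] gave a linear-time method for zero-reversible languages. For $k$-reversible languages with one fixed $k$ and a fixed alphabet, our gain over [12] is from almost linear to linear. The larger gains are the independence of $k$, the threshold testable classes, and the treatment of all $k$ together. Angluin [2] finds the least $k$ consistent with negative data by trying successive values.

Resolving a collision is a fold in the sense of Stallings [18], for which Touikan [20] gave an almost linear implementation. Contracting whole components of pending equalities to obtain linear time appears in [16], for permutation actions, and we do not claim that device as new. Melding tries is folklore. The layers of Lemma 12 are related to the description of a string by its special factors [4].

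Pitt [15] observed that an update-time bound alone can be met by postponing work. For this reason Theorems 6 and 8 specify the language of every conjecture. The proof of Theorem 8 combines background rebuilding [14] with the state cloning of Carrasco and Forcada [5].

### 5.2 Concluding Remarks

Linear-time learning by DFAs does not require strict locality, and its cost need not depend on the window or the threshold. For a fixed alphabet our bounds are optimal, since the data must be read. For general alphabets they are proportional to the number of input bits.

Three limits should be kept in mind. First, as with *LA*, the conjectures need not be minimum DFAs. Second, on a strictly $k$-testable target, the conjecture of *FA* for $\mathcal D(k+1,t)$ is contained in that of *LA*, so convergence may need more examples. Third, we have made no experiments on biological data. Whether the minimum DFA can be computed from a sample within the same time bound is left open.

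## Appendix

We show that the lag in Theorem 8 is conditionally necessary, already for $k=t=0$ and $\sigma=2$. Throughout, $R(S)$ is the smallest zero-reversible language containing $S$.

The *Orthogonal Vectors* problem gives two lists of $n$ subsets of $\{1,\dots,d\}$ and asks whether some set of the first is disjoint from some set of the second. The *Orthogonal Vectors Hypothesis* states that it cannot be solved in time $n^{2-\gamma}d^{O(1)}$ for any $\gamma>0$. It follows from the Strong Exponential Time Hypothesis [21].

**LEMMA 14.** *Give the letters $a$ of an alphabet distinct binary codes $c_a$ of a common length $l\ge1$, and let $\varphi$ be the morphism with $\varphi(a)=c_ac_a$. Then $w\in R(S)$ if and only if $\varphi(w)\in R(\varphi(S))$.*

PROOF. Inverse images of zero-reversible languages under morphisms satisfy (1), which gives the forward implication. Since $\varphi$ is injective, the converse follows once we show that $\varphi(L)$ is zero-reversible whenever $L$ is.

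Let $u,v$ have a common continuation in $\varphi(L)$. Write $u=\varphi(u')s$ and $v=\varphi(v')s'$ with $|s|=|s'|<2l$.

If $|s|\le l$, then either $s$ is empty or the continuation determines the interrupted letter. Hence $s=s'$, and $u',v'$ have a common continuation in $L$. They have equal quotients, and so do $u,v$.

If $|s|>l$, then $s,s'$ determine letters $a,a'$ whose images are completed by the same string $z$. The strings $u'a,v'a'$ have a common continuation in $L$, and hence a common quotient $K$. Both $u$ and $v$ then have quotient $z\varphi(K)$. □

**THEOREM 15.** *Assume the Orthogonal Vectors Hypothesis, and let $0<\gamma<1$. No data structure for an initially empty $S\subseteq\{0,1\}^*$ supports both inserting $w$ into $S$ and testing $w\in R(S)$ in worst-case time $(|w|+2)^{O(1)}N^{1-\gamma}$, where $N=\|S\cup\{w\}\|$.*

PROOF. Let $B_1,\dots,B_n$ be the second list of an instance. Use distinct letters $r_0,\dots,r_d$, $y_0,\dots,y_n$, and $f_j,g_j,e_{ij}$ for $1\le i\le d$ and $1\le j\le n$. Let $S$ contain, for each $j$, the strings
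$$r_0f_jy_{j-1},\quad r_0g_jy_j,\quad\text{and}\quad r_if_je_{ij},\quad r_ig_je_{ij}\quad(i\in B_j).$$
For $A\subseteq\{1,\dots,d\}$, put $S_A=S\cup\{r_if_1y_0\mid i\in A\}$. We claim that
$$r_0f_1y_n\in R(S_A)\quad\Longleftrightarrow\quad A\text{ meets every }B_j. \tag{5}$$

Suppose $A$ meets every $B_j$, and write $\simeq$ for equality of quotients of $R(S_A)$. By (1), $r_i\simeq r_0$ for $i\in A$. Choosing $i\in A\cap B_j$ gives
$$r_0f_j\simeq r_if_j\simeq r_ig_j\simeq r_0g_j.$$
For $j<n$, the common continuation $y_j$ gives $r_0g_j\simeq r_0f_{j+1}$. Hence $r_0f_1\simeq r_0g_n$, and the left side of (5) holds.

Suppose instead that $A\cap B_h=\varnothing$. Define
$$\begin{aligned}
X&=\{r_0\}\cup\{r_i\mid i\in A\},& X'&=\{r_1,\dots,r_d\}-X,\\
U_1&=\{f_j\mid j\le h\}\cup\{g_j\mid j<h\},& V_1&=\{y_j\mid j<h\}\cup\{e_{ij}\mid i\in A,\ j<h\},\\
U_2&=\{f_j\mid j>h\}\cup\{g_j\mid j\ge h\},& V_2&=\{y_j\mid j\ge h\}\cup\{e_{ij}\mid i\in A,\ j>h\},
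\end{aligned}$$
and $V_3=\{e_{ij}\mid i\notin A\}$. The language
$$XU_1V_1\ \cup\ XU_2V_2\ \cup\ X'(U_1\cup U_2)V_3$$
contains $S_A$ and omits $r_0f_1y_n$. All its strings have length three, and $V_1,V_2,V_3$ are pairwise disjoint, so any two of its quotients are equal or disjoint. It is therefore zero-reversible, which proves (5).

By Lemma 14, these strings can be replaced by binary strings of length $O(\log(nd))$. Suppose the data structure exists, and insert $S$. For each $A$ in the first list, insert the at most $d$ further strings, test (5), and restore the memory from a log of the writes.

There are $O(nd)$ operations, and $N=O(nd\log(nd))$ throughout. The worst-case bound applies to each operation, including those made after a restoration. The instance is thus solved in time $n^{2-\gamma/2}d^{O(1)}$, contrary to the hypothesis. □

## References

[1] A.V. Aho, J.E. Hopcroft, and J.D. Ullman, *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.

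[2] D. Angluin, "Inference of Reversible Languages," *J. ACM*, vol. 29, pp. 741–765, 1982.

[3] A. Blumer, J. Blumer, D. Haussler, A. Ehrenfeucht, M.T. Chen, and J. Seiferas, "The Smallest Automaton Recognizing the Subwords of a Text," *Theoretical Computer Science*, vol. 40, pp. 31–55, 1985.

[4] A. Carpi and A. de Luca, "Words and Special Factors," *Theoretical Computer Science*, vol. 259, pp. 145–182, 2001.

[5] R.C. Carrasco and M.L. Forcada, "Incremental Construction and Maintenance of Minimal Finite-State Automata," *Computational Linguistics*, vol. 28, pp. 207–216, 2002.

[6] M. Crochemore, C. Hancart, and T. Lecroq, *Algorithms on Strings*. Cambridge Univ. Press, 2007.

[7] H. Fernau, "Identification of Function Distinguishable Languages," *Proc. ALT 2000*, LNAI 1968, pp. 116–130, 2000.

[8] P. García and J. Ruiz, "Learning k-Testable and k-Piecewise Testable Languages From Positive Data," *Grammars*, vol. 7, pp. 125–140, 2004.

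[9] P. García and E. Vidal, "Inference of k-Testable Languages in the Strict Sense and Application to Syntactic Pattern Recognition," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 12, pp. 920–925, 1990.

[10] E.M. Gold, "Language Identification in the Limit," *Information and Control*, vol. 10, pp. 447–474, 1967.

[11] J. Heinz, "String Extension Learning," *Proc. 48th Ann. Meeting of the ACL*, pp. 897–906, 2010.

[12] T. Koshiba, E. Mäkinen, and Y. Takada, "Learning Deterministic Even Linear Languages From Positive Examples," *Theoretical Computer Science*, vol. 185, pp. 63–79, 1997.

[13] E. Mäkinen, "On Inferring Zero-Reversible Languages," *Acta Cybernetica*, vol. 14, pp. 479–484, 2000.

[14] M.H. Overmars, *The Design of Dynamic Data Structures*, LNCS 156. Springer, 1983.

[15] L. Pitt, "Inductive Inference, DFAs, and Computational Complexity," *Proc. AII '89*, LNAI 397, pp. 18–44, 1989.

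[16] "Recognizing Completely Reachable Automata in Linear Time," arXiv:2612.17865, 2026.

[17] J. Ruiz, S. España, and P. García, "Locally Threshold Testable Languages in Strict Sense: Application to the Inference Problem," *Proc. ICGI '98*, LNAI 1433, 1998.

[18] J.R. Stallings, "Topology of Finite Graphs," *Inventiones Mathematicae*, vol. 71, pp. 551–565, 1983.

[19] W. Thomas, "Classifying Regular Events in Symbolic Logic," *J. Computer and System Sciences*, vol. 25, pp. 360–376, 1982.

[20] N.W.M. Touikan, "A Fast Algorithm for Stallings' Folding Process," *Int'l J. Algebra and Computation*, vol. 16, pp. 1031–1045, 2006.

[21] R. Williams, "A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications," *Theoretical Computer Science*, vol. 348, pp. 357–365, 2005.

[22] T. Yokomori and S. Kobayashi, "Learning Local Languages and Their Application to DNA Sequence Analysis," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 20, pp. 1067–1079, 1998.
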